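\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prp}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Eg}[Thm]{Example}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sm}{\setminus}
\newcommand{\ins}{\subseteq}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\sep}{\mathrel{\perp\mkern-10mu\perp^{\sigma}}}
\DeclareMathOperator{\doit}{do}
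\DeclareMathOperator{\Jac}{Jac}

\title{Causal Calculus with Cycles and Latent Confounders\\ is Complete for Identities and for Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forr\'e and Mooij showed that the rules of \emph{causal calculus} are sound for \emph{input/output structural causal models (ioSCMs)}, which may contain cycles and latent confounders. We prove a converse, for densities bounded away from zero and infinity. For any directed mixed graph, every identity between interventional densities that holds in all ioSCMs with that graph is a consequence of the rules. It is enough that the identity holds in the models with analytic, contractive mechanisms. The same construction gives a necessary and sufficient graphical criterion, checkable in polynomial time, for identifying a conditional causal effect from an arbitrary list of experiments in several domains. Neither result survives a bound on the dimension of the variables: for smooth models of given dimensions we prove a \emph{fourth rule} and determine exactly when it applies.
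\end{abstract}

\section{INTRODUCTION}

A causal graph forces relations between the distributions that a system produces under different interventions. Causal calculus \cite{Pearl95} is meant to generate these relations. Its soundness says that everything it generates is true. To conclude anything from a failure of the calculus one needs the opposite statement, that nothing true is missed.

For \emph{acyclic} models several such statements are known. The calculus is complete for identifying causal effects from observational data (see \cite{SP06,HV06}), from arbitrary experiments (see \cite{LCB19,KMEK22,KEK23}) and from experiments in several domains (see \cite{LCB20}). For discrete variables, the constraints of Tian and Pearl \cite{TP02} are all the equality constraints on the observational distribution (see \cite{Evans18}). The problem of verifying a given formula is studied in \cite{FHW26}.

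For models with \emph{cycles}, Forr\'e and Mooij \cite{FM19} proved the three rules with $\sigma$-separation in place of d-separation, derived an ID algorithm, and left completeness open. The question is raised again in \cite{FA25}. The usual device for cyclic graphs is to replace each strongly connected component by a confounded set of nodes (see \cite{Spirtes95,FM17,BFPM21} for versions of it). This does not settle completeness. An intervention can break a cycle, so different experiments lead to different acyclic graphs, while a counterexample must be one cyclic model that produces all experiments at once.

We prove three results for arbitrary directed mixed graphs.
\begin{enumerate}
\item \emph{Completeness for identities} (Thm.~\ref{complete}). An equation between expressions built from interventional densities, integrals and analytic operations holds in all ioSCMs if and only if it holds for all families of densities that obey the rules. This covers identification formulas, formulas for recovery from selection bias, and constraints that link several experiments.
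\item \emph{Completeness for data fusion} (Thm.~\ref{fusion}). We characterize the conditional causal effects that are identifiable from a given list of experiments in several domains. Here the existence of a formula is part of the conclusion.
\item \emph{A fourth rule} (Thm.~\ref{fourth}). Smooth models whose variables have given dimensions satisfy further identities. They are governed by the number of cycles that can pass through each node.
\end{enumerate}
The first two results rest on a realization theorem (Thm.~\ref{real}). Its main ingredient is a feedback loop that acts as a latent confounder of its nodes while it is intact, and leaves no trace once any one of them is intervened on. All models that we construct are uniquely solvable under every intervention.

After recalling ioSCMs we solve the rules of the calculus, viewed as a system of equations. We then realize the small solutions by models and deduce the two completeness theorems. The fourth rule comes last. The longer proofs are in the Supplementary Material.

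\section{INPUT/OUTPUT STRUCTURAL CAUSAL MODELS}

Throughout, $G$ is a finite directed mixed graph (DMG) with output nodes $V$ and input nodes $J$. No edge has an arrowhead at $J$. Self-loops play no role and are ignored.

\begin{Not}
Let $A \ins V$ and let $G_A$ be the induced subgraph.
\begin{enumerate}
\item We put $\bar A := A \cup \Pa^G(A)$ and $\bar v := \{v\} \cup \Pa^G(v)$.
\item A \emph{sink component} of $A$ is a strongly connected component $T$ of $G_A$ without children in $A \sm T$.
\item A \emph{link} in $A$ is a bidirected edge of $G_A$ or a directed cycle of $G_A$. Cycles have at least two nodes and repeat none. We use the same letter for a link and its set of nodes.
\item The \emph{consolidated districts} of $A$ (see \cite{FM19}) are the classes of the equivalence relation on $A$ generated by lying on a common link in $A$. They form the set $\CD(A)$. We call $D$ \emph{connected} if $\CD(D)=\{D\}$.
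\end{enumerate}
\end{Not}

Every member of $\CD(A)$ is connected and is a union of strongly connected components of $G_A$.

\begin{Def}[ioSCM, see \cite{FM19}]
An \emph{ioSCM} has a directed graph $G^+$ on $V \dot\cup U \dot\cup J$, in which the nodes of $U \cup J$ have no parents and each node of $V$ has a parent in $U \cup J$. It has a standard measurable space $\Xcal_v$ for each node and a product distribution $\Pr_U$ of the latent variables. For each \emph{loop} $S \ins V$, i.e.\ each singleton or set inducing a strongly connected subgraph, it has a measurable mechanism $g_S: \Xcal_{\Pa^{G^+}(S) \sm S} \to \Xcal_S$. For loops $S' \ins S$ the equation $x_S=g_S(x)$ must imply $x_{S'}=g_{S'}(x)$.

The model is \emph{on $G$} if $G$ arises from $G^+$ by deleting $U$ and joining nodes with a common parent in $U$ by a bidirected edge. For $A \ins V$, the distribution $\Pr(X_A|\doit(x_{(V\cup J) \sm A}))$ is obtained by applying the $g_S$ to the strongly connected components $S$ of $G_A$ in a topological order.
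\end{Def}

We also need collections of densities that are not assumed to come from a model.

\begin{Def}[Families and regular models]
\label{family}
Let $\mu_v$ be a probability measure on $\Xcal_v$ for $v \in V \cup J$, and let $\mu_A:=\bigotimes_{v \in A}\mu_v$.
\begin{enumerate}
\item A \emph{family} $q=(q_A)_{A \ins V}$ consists of positive measurable functions on $\Xcal_{V \cup J}$, bounded away from $0$ and $\infty$, with $\int q_A\,d\mu_A=1$. In particular $q_\emptyset=1$.
\item For pairwise disjoint $Y,Z \ins V$ and $J \ins W \ins V \cup J$ we put, with $A:=V \sm W$:
\[ p(Y|Z,\doit(W)) := \frac{\int q_A \,d\mu_{A \sm (Y \cup Z)}}{\int q_A \,d\mu_{A \sm Z}}. \]
\item An ioSCM is \emph{regular} if it comes with measures $\mu_v$ and a family $q$ such that each $q_A$ is a density of $\Pr(X_A|\doit(x_{(V\cup J) \sm A}))$ w.r.t.\ $\mu_A$.
\end{enumerate}
Equations between functions are meant almost everywhere.
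\end{Def}

Our examples live on tori. Let $\T:=\R/2\pi\mathbb{Z}$. Every torus carries its uniform distribution.

\begin{Def}[Toral models]
\label{toral}
A \emph{toral model} on $G$ has spaces $\Xcal_v=\T^{d_v}$ for $v \in V \cup J$, and equations
\begin{equation}
\label{eq-toral}
x_v + r_v(x_{\bar v},\varphi) = e_v, \qquad v \in V.
\end{equation}
Its latent variables are independent and uniform. They are the noises $e_v \in \Xcal_v$ and finitely many \emph{phases} $\varphi$ in $\T$. A phase belongs either to one node or to the two ends of a bidirected edge, and each bidirected edge has at least one, possibly unused. The map $r_v$ is real-analytic with values in $\R^{d_v}$ and uses only phases that belong to $v$. For each of its components, the absolute values of the partial derivatives w.r.t.\ the coordinates of $x$ sum to at most $1/3$.
\end{Def}

\begin{Lem}
\label{density}
In a toral model the equations for $v \in A$ have a unique solution $x_A$, for every $A \ins V$ and all values of the other variables. The solutions define a regular ioSCM on $G$ with the continuous family
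\[ q_A(x) = \E_\varphi \det\big(\mathrm{Id} + \partial r_A/\partial x_A\big). \]
\end{Lem}
\begin{proof}
The map $x_A \mapsto e_A - r_A$ is a contraction of $\Xcal_A$ in the maximum metric, so it has a unique fixed point. Uniqueness gives the compatibility of the mechanisms. It also follows that $x_A \mapsto x_A + r_A$ is a bijection. The matrix $\mathrm{Id}+t\,\partial r_A/\partial x_A$ is strictly diagonally dominant for $t \in [0,1]$, so its determinant is positive. Hence the bijection is a diffeomorphism, and the solution is analytic in all arguments. Change variables for fixed $\varphi$ and then average over $\varphi$. The bounds on $q_A$ follow from compactness.
\end{proof}

Toral models are thus contractive (cf.\ \cite{FM18}) and, for fixed inputs, simple in the sense of \cite{BFPM21}.

\section{THE RULES OF CAUSAL CALCULUS AND THEIR SOLUTIONS}

\begin{Def}[$\sigma$-Separation, see \cite{FM17,FM19}]
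A walk is \emph{$\sigma$-open} given $C$ if its endnodes are outside $C$, its colliders are in $C$, and each non-collider in $C$ points, along the walk, only to nodes of its own strongly connected component. Two sets are \emph{$\sigma$-separated} by $C$ if no such walk joins them.

For $J \ins W \ins V \cup J$ let $\hat G_{\doit(W)}$ arise from $G$ by deleting the edges with an arrowhead at $W$ and adding an indicator node $I_v \to v$ for each $v \in V \sm W$. We write $A \sep B \,|\, C,\doit(W)$ if $C \cup W$ $\sigma$-separates $A$ and $B$ in $\hat G_{\doit(W)}$. So, as in \cite{Pearl95,FA25}, the fixed nodes $W$ count as conditioned on.
\end{Def}

\begin{Def}[The rules]
\label{rules}
A family \emph{obeys the causal calculus of $G$} if the following hold for all pairwise disjoint $X,Y,Z \ins V$ and $J \ins W \ins V \cup J$:
\begin{enumerate}
\item If $Y \sep X \,|\, Z,\doit(W)$ then $p(Y|X,Z,\doit(W))=p(Y|Z,\doit(W))$.
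\item If $Y \sep I_X \,|\, X,Z,\doit(W)$ then $p(Y|Z,\doit(X,W))=p(Y|X,Z,\doit(W))$.
\item If $Y \sep I_X \,|\, Z,\doit(W)$ then $p(Y|Z,\doit(X,W))=p(Y|Z,\doit(W))$.
\end{enumerate}
Rule 3 includes its version for an input $j \in J$: if $Z \cup (W \sm \{j\})$ $\sigma$-separates $Y$ and $j$ in $\hat G_{\doit(W)}$, then $p(Y|Z,\doit(W))$ does not depend on $x_j$.
\end{Def}

\begin{Thm}[Soundness, {\cite[Thm.~7.2, Rem.~5.4]{FM19}}]
\label{sound}
The family of a regular ioSCM on $G$ obeys the causal calculus of $G$.\footnote{For the almost-everywhere form, apply the Markov property \cite[Thm.~5.2]{FM19} with $x_W \sim \mu_W$ and with each $I_v$, $v \in X$, distributed as an equal mixture of the observational regime and $\mu_v$. The other indicators stay observational.}
\end{Thm}

The rules are non-linear equations, but their solutions can be parametrized by a linear space.

\begin{Def}[Interactions]
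For $B \ins V$ let $\Theta_B$ be the space of bounded measurable functions $f$ of $x_{\bar B}$ such that $\int f \,d\mu_T=0$ for every sink component $T$ of $B$. Put $\Theta:=\prod_{D \text{ connected}} \Theta_D$. For $\theta \in \Theta$ define:
\[ Q(\theta)_A := \sum_{B \ins A}\ \prod_{D \in \CD(B)} \theta_D, \qquad A \ins V. \]
\end{Def}

\begin{Prp}
\label{param}
A family $q$ that obeys the causal calculus of $G$ satisfies, for all $A \ins V$:
\begin{enumerate}[leftmargin=3em]
\item[(L)] $q_A$ depends only on $x_{\bar A}$,
\item[(M)] $\int q_A \,d\mu_T = q_{A \sm T}$ for every sink component $T$ of $A$,
\item[(F)] $q_A=\prod_{D \in \CD(A)} q_D$.
\end{enumerate}
A family satisfies (L), (M), (F) if and only if $q=Q(\theta)$ for some $\theta \in \Theta$. In this case:
\begin{equation}
\label{eq-moebius}
\theta_B:=\prod_{D \in \CD(B)}\theta_D = \sum_{C \ins B} (-1)^{|B \sm C|}\, q_C \qquad \text{for all } B \ins V.
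\end{equation}
\end{Prp}

The proof is in Supplementary Material \ref{supp-param}.

\begin{Rem}
For models, (L), (M) and (F) are known: see \cite{TP02,KT06} for the acyclic case and \cite[Sec.~9]{FM19} for ioSCMs. Here we need them as consequences of the rules alone. M\"obius inversion is used to parametrize acyclic models in \cite{DR08,ER19}.
\end{Rem}

\section{A REALIZATION THEOREM}

In this section $\Theta$ refers to the spaces $\Xcal_v=\T$. The degree of a trigonometric polynomial is its largest degree in any one variable.

\begin{Thm}[Realization]
\label{real}
For every $G$ and $N$ there are $\delta>0$ and dimensions $d_v \ge 1$, with $d_j=1$ for $j \in J$, that have the following property. Let $\theta \in \Theta$ consist of trigonometric polynomials of degree at most $N$ and supremum norm at most $\delta$. Then there is a toral model on $G$ with these dimensions whose family $\tilde q$ satisfies, everywhere:
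\[ \tilde q_A(x,h) = Q(\theta)_A(x) \qquad \text{for all } A \ins V. \]
Here $x$ collects the first coordinate of each node and $h$ the remaining coordinates.
\end{Thm}

The coordinates $h$ are observed and can be intervened on. In every experiment they look like independent uniform noise without any effect. Their purpose is to let a cycle do the work of a bidirected edge.

\begin{Def}[Equipment of a link]
\label{equip}
Let $\ell$ be a link and $A \ins V$.
\begin{enumerate}
\item If $\ell$ is a bidirected edge, it gets one phase $\varphi$. We put $\xi_v:=\cos\varphi$ at both ends and $\omega_A:=1$.
\item If $\ell$ is a cycle, let $v^-$ be the predecessor of $v$ on $\ell$. Each $v \in \ell$ gets a coordinate $h_v$, a private phase $\varphi_v$, a noise coordinate $e'_v$ and the equation
\[ h_v - \tfrac13 \sin(h_{v^-}+\varphi_v) = e'_v. \]
We put $\xi_v:=\cos(h_{v^-}+\varphi_v)$. We let $\omega_A$ be the Jacobian determinant of the left-hand sides for $v \in A \cap \ell$ w.r.t.\ $h_{A \cap \ell}$.
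\end{enumerate}
\end{Def}

In both cases $\xi_v$ is a function of parents of $v$ in $G^+$, so the mechanism of $v$ may use it.

\begin{Lem}[Cycles act as confounders]
\label{link}
For each link $\ell$ there is a constant $c_\ell \ne 0$ such that for all $A \ins V$, all $K \ins A \cap \ell$ and every fixed $h$:
\[ \E_\varphi\Big[\omega_A \prod_{v \in K}\xi_v\Big] =
\begin{cases} 1 & \text{if } K=\emptyset,\\ c_\ell & \text{if } K=\ell,\\ 0 & \text{otherwise.}\end{cases} \]
\end{Lem}
\begin{proof}
For a bidirected edge this holds with $c_\ell=1/2$. For a cycle and fixed $h$, the $\xi_v$ are independent with mean $0$ and second moment $1/2$. If $\ell \not\ins A$ then $K \ne \ell$, and the Jacobian matrix is triangular in a suitable order, with $\omega_A=1$. If $\ell \ins A$ then $\omega_A=1-3^{-|\ell|}\prod_{v \in \ell}\xi_v$. In both cases the claim follows, with $c_\ell=-6^{-|\ell|}$.
\end{proof}

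Multiplying these variables over all links of a connected set $D$ gives a perturbation that is seen only when no node of $D$ is intervened on. This lets us adjust the $\theta_D$ one at a time, in order of increasing size. The proof of Theorem \ref{real} is in Supplementary Material \ref{supp-real}.

\begin{Rem}
\begin{enumerate}
\item That the Jacobian of a non-linear cycle creates dependence was observed by Spirtes \cite{Spirtes95}. The idea of perturbing the mechanisms around the uniform distribution is taken from the acyclic work of Evans \cite{Evans18}.
\item Some restriction on $\theta$ is needed. Models on $j \to a \leftrightarrow b \leftarrow j'$ satisfy Bell's inequalities, which (L), (M) and (F) do not imply (see \cite{PR94}).
\end{enumerate}
\end{Rem}

\section{COMPLETENESS OF CAUSAL CALCULUS}

\begin{Def}[Terms and identities]
For each node $v$ fix infinitely many variable symbols that range over $\Xcal_v$. \emph{Terms} are formed as follows:
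\begin{enumerate}
\item $p(Y|Z,\doit(W))$, with a symbol inserted for each node in $Y \cup Z \cup W$, is a term.
\item The $\mu_v$-integral of a term over a symbol of $v$ is a term.
\item If $s_1,\dots,s_k$ are terms and $\Phi:(0,\infty)^k \to (0,\infty)$ is real-analytic, then $\Phi(s_1,\dots,s_k)$ is a term. This includes positive constants, sums, products, quotients and roots.
\end{enumerate}
An \emph{identity} is an equation $s=s'$ of terms. It \emph{holds} for a family if both sides agree for almost all values of the free symbols.
\end{Def}

Conditional independences, Verma constraints, the output of the ID algorithm and the adjustment formulas of \cite{FM19}, with or without selection variables, are identities. So is any polynomial equation between terms, once its negative part is moved to the other side.

\begin{Thm}[Completeness of causal calculus]
\label{complete}
Let $G$ be a DMG. For every identity the following are equivalent:
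\begin{enumerate}
\item It holds in every regular ioSCM on $G$.
\item It holds in every toral model on $G$.
\item It holds for every family of the form $Q(\theta)$, $\theta \in \Theta$, on any spaces.
\item It holds for every family that obeys the causal calculus of $G$, on any spaces.
\end{enumerate}
\end{Thm}

The implication 4.~$\Rightarrow$~1.\ is the theorem of \cite{FM19}. The converse combines Theorem \ref{real} with analytic continuation and is proved in Supplementary Material \ref{supp-complete}. On finite spaces the theorem gives an explicit derivation.

\begin{Cor}
Suppose an identity holds in all toral models on $G$ and its operations $\Phi$ are constants, sums, products and quotients. Fix finite spaces and measures $\mu_v$ with full support. Then the substitution $q=Q(\theta)$, which Proposition \ref{param} derives from the rules, turns both sides into the same rational function on the finite-dimensional space $\Theta$, for all values of the free symbols.
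\end{Cor}
\begin{proof}
For $\theta$ near $0$ the functions $Q(\theta)_A$ are positive, and they are normalized by Lemma \ref{facts}. By Theorem \ref{complete} the two rational functions thus agree on an open set.
\end{proof}

\begin{Rem}
\begin{enumerate}
\item The theorem concerns identities that are valid whatever the state spaces are. On restricted spaces there can be more, see Section \ref{sec-fourth}.
\item It does not say that every identifiable quantity is given by a term. When only marginal distributions are available, an effect can be identifiable without being derivable by the calculus, already in acyclic graphs (see \cite{KNK26}). The next section excludes this for experiments in which all of $V$ is recorded.
\end{enumerate}
\end{Rem}

\section{IDENTIFYING CAUSAL EFFECTS FROM EXPERIMENTS IN SEVERAL DOMAINS}

\begin{Not}
\label{fusion-not}
We fix a query $p(Y|Z,\doit(W))$ as in Definition \ref{family} and $m$ \emph{sources} of data. We use the sets:
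\begin{center}
\begin{tabular}{ll}
$A_i \ins V$: & the nodes that are not intervened on in source $i$,\\
$\Delta_i \ins V$: & the nodes whose mechanisms in source $i$ may differ from the target,\\
$H$: & the ancestors of $Y \cup Z$ in $G_{V \sm W}$, including $Y \cup Z$,\\
$L$: & the set $H \sm (Y \cup Z)$.
\end{tabular}
\end{center}
\end{Not}

\begin{Def}[Identifiability]
A \emph{system} consists of regular ioSCMs $M,M_1,\dots,M_m$ on $G$ with the same $G^+$, spaces, $\Pr_U$ and $\mu_v$, such that $M_i$ and $M$ have the same $g_S$ whenever $S \cap \Delta_i=\emptyset$. Its \emph{data} are the densities $q^i_{A_i}$, where $q^i$ is the family of $M_i$. The query is \emph{identifiable} if any two systems with the same $(\Xcal_v,\mu_v)_{v \in V \cup J}$ and the same data have the same $p(Y|Z,\doit(W))$ in their target models $M$.
\end{Def}

The following notions adapt the hedges of Shpitser and Pearl \cite{SP06} and the treatment of conditional effects by Tian \cite{Tian04}.

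\begin{Def}[Hedges and relevant districts]
\begin{enumerate}
\item A \emph{hedge} over a connected set $C$ is a connected set $F \supsetneq C$ all of whose nodes are ancestors of $C$ in $G_F$. We say that $A$ \emph{exposes} $C$ if $C \ins A$ and no subset of $A$ is a hedge over $C$.
\item Two districts $C,C' \in \CD(H)$ are \emph{adjacent} if $\bar C \cap \overline{C'} \cap L \ne \emptyset$. A district $C \in \CD(H)$ is \emph{relevant} if a chain of adjacent districts, possibly of length zero, leads from $C$ to some $C'$ with $\overline{C'} \cap Y \neq \emptyset$.
\end{enumerate}
\end{Def}

\begin{Thm}[General identification criterion and formula]
\label{fusion}
In the setting of \ref{fusion-not} the following are equivalent:
\begin{enumerate}
\item The query is identifiable.
\item The query is identifiable among the systems of toral models.
\item For every relevant $C \in \CD(H)$ there is an $i$ such that $C \cap \Delta_i=\emptyset$ and $A_i$ exposes $C$.
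\end{enumerate}
Condition 3.\ can be tested in time polynomial in $m$ and the size of $G$. If it holds, the causal calculus expresses each relevant $q_C$ through the data by integrals, products and quotients, and:
\begin{equation}
\label{eq-formula}
p(Y|Z,\doit(W)) = \frac{\int \prod_{C \text{ relevant}} q_C \; d\mu_L}{\int \prod_{C \text{ relevant}} q_C \; d\mu_{L \cup Y}}.
\end{equation}
\end{Thm}

The proof is in Supplementary Material \ref{supp-fusion}. Thanks to Theorem \ref{real}, a counterexample only requires two solutions of the rules, and these can be written in closed form.

\begin{Rem}
The theorem covers the following problems, which the indicated references solve for \emph{acyclic} graphs:
\begin{enumerate}
\item General transportability (see \cite{LCB20}): arbitrary $A_i$ and $\Delta_i$.
\item Conditional effects from arbitrary experiments (see \cite{KEK23}): all $\Delta_i=\emptyset$.
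\item General identifiability (see \cite{LCB19,KMEK22}): in addition $Z=\emptyset$.
\item Identification from observational data (see \cite{SP06,HV06}): in addition $m=1$ and $A_1=V$. Condition 3.\ then says that the ID algorithm of \cite{FM19} does not fail.
\end{enumerate}
\end{Rem}

\begin{Eg}
Let $G$ be the cycle $a \to b \to c \to a$ and consider $p(c|\doit(a))$, with all $\Delta_i=\emptyset$. The relevant districts are $\{b\}$ and $\{c\}$. The whole cycle is a hedge over both, so observational data expose neither. An experiment on $c$ exposes $\{b\}$ and an experiment on $b$ exposes $\{c\}$. Together they identify the effect, and neither of them does so alone, even with observational data. After adding $a \leftrightarrow b$ the set $\{a,b\}$ is a hedge over $\{b\}$, and all three sources together are insufficient.
\end{Eg}

\section{A FOURTH RULE IN BOUNDED DIMENSION}
\label{sec-fourth}

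Our construction spends one coordinate of a node each time it routes a cycle through that node. We now show that a cost of this kind is unavoidable, and that it leads to a new rule.

\begin{Def}[Smooth models]
An ioSCM is \emph{smooth of dimension} $d=(d_v)_{v \in V}$, $d_v \ge 1$, if each $\Xcal_v$, $v \in V$, is $\R^{d_v}$ or $\T^{d_v}$ and the mechanisms solve equations $R_v(x_{\bar v},u)=e_v$ of the following kind. The noise $e_v \in \Xcal_v$ is a latent variable with the single child $v$ and a density $\rho_v$. Apart from $x_{\bar v}$, the measurable map $R_v$ depends only on the other latent parents $u$ of $v$. For every $A \ins V$ and all values of the remaining variables, $x_A \mapsto (R_v)_{v \in A}$ is a $C^1$-diffeomorphism of $\Xcal_A$ with positive Jacobian determinant.
\end{Def}

Examples are the toral models and the Euclidean models $x_v=f_v(x_{\Pa(v)},u)+e_v$ in which $f$ is a $C^1$ contraction in $x$. In this section $q_A$ is the density w.r.t.\ Lebesgue or uniform measure, and it need not be bounded or positive.

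\begin{Thm}[Fourth rule]
\label{fourth}
Let $B_1,\dots,B_n \ins V$, $n \ge 2$, be disjoint and non-empty, with no bidirected edge between different $B_i$. Put $B_I:=\bigcup_{i \in I}B_i$ and $B:=B_1 \cup \dots \cup B_n$. Say that a cycle \emph{crosses} $B_i$ if it has nodes both inside and outside $B_i$. Then the equation
\begin{equation}
\label{eq-fourth}
\sum_{I \ins \{1,\dots,n\}} (-1)^{n-|I|}\; q_{B_I} \prod_{i \notin I} q_{B_i} = 0
\end{equation}
holds in all smooth models of dimension $d$ on $G$ if and only if there is no list of directed cycles of $G_B$ such that every $B_i$ is crossed by one of them and every node $v$ lies on at most $d_v$ of them.
\end{Thm}

The proof is in Supplementary Material \ref{supp-fourth}.

\begin{Eg}
For $a \rightleftarrows b \rightleftarrows c$ with $d_b=1$ the rule gives
\[ q_{\{a,b,c\}} = q_{\{a,b\}}\,q_{\{c\}} + q_{\{a\}}\,q_{\{b,c\}} - q_{\{a\}}\,q_{\{b\}}\,q_{\{c\}}. \]
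More generally, let $G$ be a star in which a centre $b$ forms a two-cycle with each of $k$ leaves, and let the $B_i$ be the single nodes. Crossing all leaves takes $k$ cycles through $b$. So for $d_b<k$ the observational density $q_V$ is a polynomial in the experimental densities $q_A$, $A \subsetneq V$. By Theorem \ref{fusion} it is not identifiable from them in general, since $V$ is connected. Hence \eqref{eq-fourth} does not follow from the three rules. It also follows that in Theorems \ref{real}, \ref{complete} and \ref{fusion} the dimension of the toral models cannot be bounded independently of $G$.
\end{Eg}

\section{CONCLUSION}

The causal calculus of Forr\'e and Mooij implies every identity that holds in all regular ioSCMs on a graph. It also solves the identification problem for conditional effects from arbitrary experiments in several domains. Assuming unique solvability, contractivity or analyticity yields nothing more in either respect, while smoothness together with a bound on the dimension does. We have not found a complete calculus for a given dimension, and we do not claim that the fourth rule provides one. We also give no graphical identification criterion for data that are only partially recorded or are subject to selection bias.

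\clearpage
\appendix
\noindent{\Large\bf SUPPLEMENTARY MATERIAL}

\section{THE RULES AND THEIR SOLUTIONS - PROOFS}
\label{supp-param}

\begin{Lem}
\label{facts}
Let $B \ins A \ins V$.
\begin{enumerate}
\item If $\theta_D \in \Theta_D$ for all $D \in \CD(B)$, then $\prod_{D \in \CD(B)} \theta_D \in \Theta_B$.
\item Let $f \in \Theta_B$ and let $T$ be a sink component of $A$. Then $\int f\,d\mu_T$ equals $0$ if $B$ meets $T$, and $f$ otherwise.
\item $\CD(B)$ is the disjoint union of the sets $\CD(B \cap D)$, $D \in \CD(A)$.
\end{enumerate}
In particular $\int Q(\theta)_A\,d\mu_A=1$ for all $\theta \in \Theta$.
\end{Lem}
\begin{proof}
1. A sink component $T$ of $B$ lies in one $D \in \CD(B)$ and is a sink component of $D$. The other factors do not depend on $x_T$.

2. The set $B \cap T$ has no children in $B \sm T$. If it is non-empty, it therefore contains a sink component of $B$. If it is empty, then $T \cap \bar B=\emptyset$.

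3. Every link in $B$ is a link in $A$ and so lies in one $D \in \CD(A)$.

The last claim follows from 1., as every non-empty $B$ has a sink component.
\end{proof}

\begin{proof}[Proof of Proposition \ref{param}]
Let $q$ obey the calculus, let $T$ be a sink component of $A$ and put $W:=(V \cup J) \sm A$. All walks below are in $\hat G_{\doit(W)}$.

\emph{(M).} There are no arrowheads at $W$, so a walk that is $\sigma$-open given $W$ has no colliders. If it starts in $I_T$ it is therefore directed and stays in $T$. Thus $A \sm T \sep I_T \,|\, \doit(W)$, and rule 3 gives (M).

We will often iterate this. If $B \subsetneq A$ is ancestral in $G_A$, then $A \sm B$ contains a sink component of $A$. So (M) implies:
\begin{equation}
\label{eq-anc}
\int q_A \,d\mu_{A \sm B}=q_B \qquad \text{for $B$ ancestral in $G_A$.}
\end{equation}

\emph{(L).} If $w \in V \sm \bar A$, then $\{w\}$ is a sink component of $A \cup \{w\}$, so $q_A=\int q_{A \cup \{w\}}\,d\mu_w$. If $w \in J \sm \bar A$, then $w$ is isolated in $\hat G_{\doit(W)}$ and the input version of rule 3 applies.

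\emph{(F).} Let $D \in \CD(A)$ contain $T$. We claim that $T \sep I_{A \sm D} \,|\, A \sm T,\doit(W)$. Suppose a $\sigma$-open walk leads from $I_{A \sm D}$ to $T$. It avoids $W$, since a node of $W$ would be a blocking fork. Each indicator has only one neighbour, so the walk uses an edge between some $a \in A \sm D$ and some $b \in D$. This edge is directed and joins different strongly connected components. Its tail is therefore not in $T$. So the tail is conditioned on and blocks the walk, a contradiction. Rule 2 with $X=A \sm D$ and $Z=D \sm T$, together with (M), now gives:
\[ q_A/q_{A \sm T}=q_D/q_{D \sm T}. \]
By induction on $|A|$ and Lemma \ref{facts}.3, $q_{A \sm T}$ is the product of $q_{D \sm T}$ and the $q_{D'}$ with $D' \in \CD(A) \sm \{D\}$. This proves (F).

\emph{The parametrization.} For $q=Q(\theta)$ property (L) is clear, (M) follows from Lemma \ref{facts}.1 and \ref{facts}.2, and (F) follows from Lemma \ref{facts}.3. Equation \eqref{eq-moebius} is M\"obius inversion.

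Conversely, assume (L), (M), (F) and define $\theta_B$ by the alternating sum in \eqref{eq-moebius}. Then $q_A=\sum_{B \ins A}\theta_B$. For $C \ins B$ we have $q_C=\prod_{D \in \CD(B)}q_{C \cap D}$, whence $\theta_B=\prod_{D \in \CD(B)}\theta_D$. By (L), $\theta_B$ depends only on $x_{\bar B}$. Let $T$ be a sink component of $B$. For $C \ins B$, \eqref{eq-anc} and (L) give $\int q_C\,d\mu_T=q_{C \sm T}$. As $T \ne \emptyset$, these terms cancel in the alternating sum. So $\theta_B \in \Theta_B$.
\end{proof}

\section{THE REALIZATION THEOREM - PROOFS}
\label{supp-real}

Here $x \in \T^{V \cup J}$. Call a frequency $k \in \mathbb{Z}^{V \cup J}$ \emph{admissible} for $D$ if it is supported on $\bar D$ and $k_T \ne 0$ for every sink component $T$ of $D$. A bounded real function lies in $\Theta_D$ if and only if all its non-zero Fourier coefficients have admissible frequencies.

A \emph{local tuple} on $B \ins V$ is a tuple $f=(f_v)_{v \in B}$ in which $f_v$ is a real trigonometric polynomial in $x_{\bar v}$. We put $\Jac(f):=\det(\partial f_v/\partial x_w)_{v,w \in B}$. The following is a counterpart for Jacobians of the description of parametrizing sets by symmetric differences in \cite{Evans18}.

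\begin{Lem}
\label{span}
Every trigonometric polynomial in $\Theta_D$ is a real linear combination of Jacobians of local tuples on $D$.
\end{Lem}
\begin{proof}
Let $k$ be admissible and $K:=\{v \in D \,|\, k_v \ne 0\}$. Since $K$ meets every sink component, each node of $D$ has a directed path to $K$ in $G_D$. For $w \in D \sm K$ choose a child $c(w) \in D$ with smaller directed distance to $K$. For $w \in \bar D \sm D$ choose any child $c(w) \in D$. Put $m_v:=k_v$ on $K$, $m_v:=1$ on $D \sm K$, and:
\[ \lambda_v(x):=m_vx_v-\sum_{\substack{w \in D \sm K\\ c(w)=v}}x_w+\sum_{\substack{w \in \bar D \sm D\\ c(w)=v}}k_wx_w, \qquad v \in D. \]
Then $\lambda_v$ depends only on $x_{\bar v}$ and $\sum_v\lambda_v=k \cdot x$. When $D$ is ordered by distance to $K$, the matrix $(\partial\lambda_v/\partial x_w)_{v,w \in D}$ is triangular with diagonal $(m_v)$. Hence:
\[ \Jac\big((\exp(\ii\lambda_v))_{v \in D}\big)=\ii^{|D|}\Big(\prod_{v \in D}m_v\Big)\exp(\ii k \cdot x). \]
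By multilinearity, $\exp(\ii k\cdot x)$ is a complex linear combination of Jacobians of real local tuples. Sum over the frequencies of the given polynomial and take real parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Let $\Gamma$ be a finite set of local tuples $\gamma=(f^\gamma_v)_{v \in D_\gamma}$ on connected sets $D_\gamma$. It will be chosen in Step 4. For $\Gamma' \ins \Gamma$ write $\Gamma' \vdash B$ if the sets $D_\gamma$, $\gamma \in \Gamma'$, are pairwise disjoint with union $B$. The members of $\Gamma'$ then combine to a local tuple $f^{\Gamma'}$ on $B$. For $\tau \in \R^\Gamma$ put:
\[ \eta_B:=\sum_{\Gamma' \vdash B}\Big(\prod_{\gamma \in \Gamma'}\tau_\gamma\Big)\Jac(f^{\Gamma'}), \qquad \eta_\emptyset=1. \]

\emph{Step 1: the model.} For each $\gamma \in \Gamma$ and each link $\ell$ in $D_\gamma$ take a separate copy of the equipment in Definition \ref{equip}. Denote its variables by $\xi^{\gamma,\ell}_v$ and $\omega_A^{\gamma,\ell}$. The coordinates of node $v$ are $x_v$ and the $h$-coordinates that it receives in this way. So the dimensions depend only on $G$ and $\Gamma$. With $\ell$ running over the links in $D_\gamma$, put
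\[ \xi^\gamma_v:=\prod_{\ell \ni v}\xi_v^{\gamma,\ell}, \qquad c_\gamma:=\prod_\ell c_\ell \neq 0. \]
Choose reals $a_v^\gamma$ of modulus $|\tau_\gamma/c_\gamma|^{1/|D_\gamma|}$ with $c_\gamma\prod_{v \in D_\gamma}a^\gamma_v=\tau_\gamma$. The first coordinate of $v$ gets the equation $x_v+r_v=e_v$, where:
\[ r_v:=\sum_{\gamma:\,v \in D_\gamma}a^\gamma_v\,\xi^\gamma_v\,f^\gamma_v(x). \]
For all sufficiently small $\tau$ this is a toral model on $G$.

\emph{Step 2: its family is $\tilde q_A=\sum_{B \ins A}\eta_B$.} The equations for $h$ do not involve $x$, and different copies do not involve each other. So the Jacobian matrix in Lemma \ref{density} is block triangular. Expanding the $x$-block into principal minors gives:
\[ \tilde q_A(x,h)=\E_\varphi\Big[\prod_{\gamma,\ell}\omega_A^{\gamma,\ell}\ \sum_{B \ins A}\det(\partial r_v/\partial x_w)_{v,w \in B}\Big]. \]
The $\xi_v^\gamma$ do not depend on $x$. By multilinearity the minor for $B$ is therefore
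\[ \sum_\beta\Big(\prod_{v \in B}a_v^{\beta(v)}\xi_v^{\beta(v)}\Big)\Jac\big((f_v^{\beta(v)})_{v \in B}\big), \]
summed over the maps $\beta:B \to \Gamma$ with $v \in D_{\beta(v)}$. Different copies have independent phases. So for fixed $(x,h)$ and $\beta$ the expectation factorizes over the pairs $(\gamma,\ell)$, and Lemma \ref{link} applies to each factor with $K=\beta^{-1}(\gamma) \cap \ell$.

The product vanishes unless, for every $\gamma$, each link in $D_\gamma$ is contained in $\beta^{-1}(\gamma)$ or disjoint from it. As $D_\gamma$ is connected, this means that $\beta^{-1}(\gamma)$ is $\emptyset$ or $D_\gamma$. The surviving $\beta$ thus correspond to the sets $\Gamma' \vdash B$, and each $\gamma \in \Gamma'$ contributes the factor $c_\gamma\prod_v a_v^\gamma=\tau_\gamma$. This proves the claim. In particular $\tilde q_A$ does not depend on $h$.

\emph{Step 3: $\eta_B=\prod_{D \in \CD(B)}\eta_D$.} Each $D_\gamma \ins B$ lies in one member of $\CD(B)$. In the Leibniz expansion of $\Jac(f^{\Gamma'})$, a permutation contributes only if each of its non-trivial cycles runs along a directed cycle of $G_B$. Such a permutation preserves every $D \in \CD(B)$. So both the sum over $\Gamma'$ and the determinants factorize over $\CD(B)$.

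\emph{Step 4: choosing $\Gamma$ and $\tau$.} It remains to achieve $\eta_D=\theta_D$ for all connected $D$, that is:
\begin{equation}
\label{eq-solve}
\sum_{\gamma:\,D_\gamma=D}\tau_\gamma\Jac(\gamma)=\theta_D-\sum_{\substack{\Gamma' \vdash D\\|\Gamma'| \ge 2}}\Big(\prod_{\gamma \in \Gamma'}\tau_\gamma\Big)\Jac(f^{\Gamma'}).
\end{equation}
Treat the connected sets in order of increasing size. When $D$ is reached, all tuples on the right-hand side have been chosen. Let $E_D$ be spanned by the finitely many $\Jac(f^{\Gamma'})$ that occur there and by the trigonometric polynomials of degree at most $N$ in $\Theta_D$. This space is finite-dimensional and does not depend on $\theta$. By Lemma \ref{span} there are finitely many local tuples on $D$ whose Jacobians span a space containing $E_D$. Add them to $\Gamma$, and fix a linear map that assigns to each element of $E_D$ coefficients representing it.

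Applying these maps to \eqref{eq-solve} in the same order defines $\tau$ as a polynomial function of $\theta$ with $\tau(0)=0$. So there is a $\delta>0$ for which $\tau$ is as small as Step 1 requires. Steps 2 and 3 then give $\tilde q=Q(\theta)$.
\end{proof}

\section{COMPLETENESS OF CAUSAL CALCULUS - PROOFS}
\label{supp-complete}

For $\theta \in \Theta$ put $t*\theta:=(t^{|D|}\theta_D)_D$, so that $Q(t*\theta)_A=\sum_{B \ins A}t^{|B|}\theta_B$.

\begin{Lem}
\label{analytic}
Suppose there is $c>0$ with $Q(t*\theta)_A \ge c$ for all $A$ and all $t \in [0,t_1]$. If an identity holds for $Q(t*\theta)$ for all small $t>0$, then it does so for all $t \in [0,t_1]$.
\end{Lem}
\begin{proof}
By Fubini's theorem, changing a family on a null set changes each term only on a null set. By continuity in $t$ the bounds hold for all $t$ outside one null set. We set $\theta=0$ there, so that they hold everywhere.

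Call a function of $t \in [0,t_1]$ and of finitely many symbols \emph{good} if its values lie in a compact subset of $(0,\infty)$ and, for some complex neighbourhood $\Omega$ of $[0,t_1]$, it extends to a bounded measurable function that is holomorphic in $t \in \Omega$. The $Q(t*\theta)_A$ are good, and integrals of good functions against probability measures are good.

Let $s_1,\dots,s_k$ be good and let $\Phi$ be positive and real-analytic. For $t \in [0,t_1]$ the values of $(s_1,\dots,s_k)$ lie in a compact box, and $\Phi$ has a bounded holomorphic extension to a complex neighbourhood of this box. By Cauchy's estimates the $s_i$ are Lipschitz in $t$ near $[0,t_1]$, uniformly in the symbols. After shrinking $\Omega$ their values therefore stay in that neighbourhood. So $\Phi(s_1,\dots,s_k)$ is good.

Thus every term is good. Outside one null set the two sides of the identity agree at all small rational $t>0$, and the identity theorem for holomorphic functions finishes the proof.
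\end{proof}

\begin{proof}[Proof of Theorem \ref{complete}]
We have 3.~$\Rightarrow$~4.\ by Proposition \ref{param}, 4.~$\Rightarrow$~1.\ by Theorem \ref{sound}, and 1.~$\Rightarrow$~2.\ by Lemma \ref{density}. Assume 2.\ and let $q=Q(\theta)$ be a family.

Each $(\Xcal_v,\mu_v)$ is the image of the uniform distribution on $\T$ under a measurable map. Composition with these maps preserves membership in $\Theta$ and commutes with $Q$ and with the formation of terms. So we may assume $\Xcal_v=\T$.

Let $\theta^N_D$ be the $N$-th Fej\'er mean of $\theta_D$ in all variables. It is a trigonometric polynomial with admissible frequencies, so $\theta^N \in \Theta$. Moreover $\|\theta^N_D\|_\infty \le \|\theta_D\|_\infty$ and $\theta_D^N \to \theta_D$ in $L^1$. Hence there is $t_0 \in (0,1]$ such that all $Q(t*\theta^N)_A$ and $Q(t*\theta)_A$ take values in $[\frac12,\frac32]$ for $t \in [0,t_0]$.

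Fix $N$. For small $t$, Theorem \ref{real} gives a toral model whose family is $Q(t*\theta^N)$ as a function of the first coordinates. The reference measures are product probability measures and the densities do not depend on $h$. By induction, every term thus has the same value in this model as for $Q(t*\theta^N)$. So the identity holds for $Q(t*\theta^N)$ for small $t$, and by Lemma \ref{analytic} for all $t \in [0,t_0]$.

Fix such a $t$ and let $N \to \infty$. By induction, the values of each term stay in a compact subset of $(0,\infty)$ independent of $N$ and converge in $L^1$ to its values for $Q(t*\theta)$. Indeed, integration is continuous in $L^1$ and each $\Phi$ is Lipschitz on compact boxes. So the identity holds for $Q(t*\theta)$ for all $t \in [0,t_0]$.

Finally, \eqref{eq-moebius} gives:
\[ Q(t*\theta)_A=\sum_{C \ins A}t^{|C|}(1-t)^{|A \sm C|}\,q_C. \]
For $t \in [0,1]$ this is a convex combination of the $q_C$, so it is bounded away from zero. Lemma \ref{analytic} with $t_1=1$ shows that the identity holds for $q$.
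\end{proof}

\section{IDENTIFYING CAUSAL EFFECTS - PROOFS}
\label{supp-fusion}

For connected $C$ put $\iota_C(A):=1$ if $A$ exposes $C$, and $\iota_C(A):=0$ otherwise.

\begin{Lem}
\label{expose}
Let $C \ins A$ be connected.
\begin{enumerate}
\item If $T$ is a sink component of $A$ disjoint from $C$, then $\iota_C(A)=\iota_C(A \sm T)$.
\item If $D \in \CD(A)$ contains $C$, then $\iota_C(A)=\iota_C(D)$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $F \ins A$ be a hedge over $C$. It avoids $T$, because no node of $T$ is an ancestor of $C$ in $G_A$. It lies in $D$, because it is connected and contains $C$.
\end{proof}

In Theorem \ref{fusion} the implication 1.~$\Rightarrow$~2.\ is immediate. We prove the other two.

\subsection{THE CRITERION IS SUFFICIENT}

This direction is the reduction used in the ID algorithm of \cite{FM19}, started from an experiment.

\begin{proof}[Proof of 3.~$\Rightarrow$~1., the formula and the running time]
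Given a connected $C \ins A$, apply the two reductions of Lemma \ref{expose} as long as one of them shrinks $A$. After at most $|V|$ steps we reach a connected set $F \supseteq C$ all of whose sink components meet $C$. So $F=C$ or $F$ is a hedge over $C$. Hence $A$ exposes $C$ if and only if $F=C$. This is a polynomial-time test, and the relevant districts are found by a graph search.

The density can be carried along. For the first reduction use (M). For the second, let $T_1,\dots,T_n$ be the strongly connected components of $G_A$ in a topological order and $P_k:=T_1 \cup \dots \cup T_k$. By \eqref{eq-anc} each $q_{P_k}$ is a marginal of $q_A$. By (F) we have $q_{P_k}/q_{P_{k-1}}=q_{D \cap P_k}/q_{D \cap P_{k-1}}$ whenever $T_k \ins D$. Therefore:
\[ q_D=\prod_{k:\,T_k \ins D}q_{P_k}/q_{P_{k-1}}. \]
So if $A_i$ exposes $C$, then $q^i_C$ is computed from $q^i_{A_i}$. If also $C \cap \Delta_i=\emptyset$, then $q^i_C=q_C$, since this density is determined by $\Pr_U$ and the $g_S$ with $S \ins C$.

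By \eqref{eq-anc} and (F) we have $p(Y,Z|\doit(W))=\int\prod_{C \in \CD(H)}q_C\,d\mu_L$. By (L), no variable of $L$ occurs in both a relevant and an irrelevant factor, so the integral splits into two. The irrelevant part does not depend on $x_Y$ and cancels on conditioning. This gives \eqref{eq-formula}.
\end{proof}

\subsection{THE CRITERION IS NECESSARY}

Suppose the relevant district $C^*$ violates condition 3. Let $\Bcal \ins \CD(H)$ consist of the districts joined to $C^*$ by chains of adjacent districts, including $C^*$.

\begin{Lem}
\label{freq}
There are frequencies $k^C$, $C \in \Bcal$, with $k^C$ admissible for $C$ and supported on $H$, such that:
\begin{enumerate}
\item For $s \in \{-1,0,1\}^{\Bcal}$, the sum $\sum_C s_Ck^C$ vanishes on $L$ if and only if $s$ is constant.
\item $k:=\sum_C k^C$ does not vanish on $Y$.
\end{enumerate}
\end{Lem}
\begin{proof}
Put $k^C_v:=1$ for $v \in \bar C \cap (Y \cup Z)$. For $l \in L$ list the districts $C \in \Bcal$ with $l \in \bar C$ as $C_1,\dots,C_n$. If $n \ge 1$, put $k_l^{C_a}:=2^{a-1}$ for $a<n$ and $k_l^{C_n}:=1-2^{n-1}$. All other entries are zero.

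The $l$-th entry of $\sum_C s_Ck^C$ vanishes if and only if $\sum_{a<n}s_{C_a}2^{a-1}=s_{C_n}(2^{n-1}-1)$. This holds exactly when $s_{C_1}=\dots=s_{C_n}$. As $\Bcal$ is connected under adjacency, 1.\ follows. Claim 2.\ holds because $C^*$ is relevant and all entries on $Y$ are non-negative.

For admissibility let $T$ be a sink component of $C$. If $T$ meets $Y \cup Z$, then $k^C_T \ne 0$. Otherwise $T \ins L$, and a directed path in $G_H$ from $T$ to $Y \cup Z$ leaves $T$ by an edge $l \to v$. Since $T$ is a sink component of $C$, the node $v$ lies in another district, which is adjacent to $C$. So $n \ge 2$ for this $l$, and $k^C_l \ne 0$.
\end{proof}

\begin{proof}[Proof of 2.~$\Rightarrow$~3]
We construct two toral systems with the same data and different queries. As in the selection diagrams of \cite{BP12}, let $G'$ be $G$ with a new input node $j_i$ for each source, whose children are $\Delta_i$. Subsets of $V$ have the same links, sink components and hedges in $G'$ as in $G$. We work on $G'$, with all spaces equal to $\T$.

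Let $0<\varepsilon<1$. Put $\varepsilon_C:=\varepsilon$ for $C \in \Bcal \sm \{C^*\}$ and let $\varepsilon_{C^*} \in \{0,\varepsilon\}$. Define:
\[ \chi_C:=\varepsilon_C\cos(k^C \cdot x) \quad (C \ne C^*), \qquad
\chi_{C^*}:=\varepsilon_{C^*}\cos(k^{C^*} \cdot x)\prod_{i:\,\Delta_i \cap C^* \ne \emptyset}\cos x_{j_i}. \]
Then $\chi_C \in \Theta_C$ for all $C \in \Bcal$. Consider the positive functions:
\[ q_A:=\prod_{C \in \Bcal}\big(1+\iota_C(A)\,\chi_C\big), \qquad A \ins V. \]

\emph{They satisfy (L), (M), (F).} Property (L) holds since $\iota_C(A)=0$ unless $C \ins A$. Property (F) follows from Lemma \ref{expose}.2, because each $C \ins A$ lies in exactly one member of $\CD(A)$. For (M) let $T$ be a sink component of $A$ and expand the product. A term with non-zero coefficient has the form $\prod_{C \in \Bcal'}\chi_C$, where $\Bcal' \ins \Bcal$ and $B:=\bigcup\Bcal' \ins A$. Since $\CD(B)=\Bcal'$, this term lies in $\Theta_B$. By Lemma \ref{facts}.2, integration over $x_T$ removes it if $B$ meets $T$ and keeps it otherwise. By Lemma \ref{expose}.1, the remaining terms are exactly those of $q_{A \sm T}$. Iterating (M) shows that $q$ is normalized, so it is a family.

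\emph{They come from models.} By Proposition \ref{param} we have $q=Q(\theta)$. By \eqref{eq-moebius} the $\theta_D$ are trigonometric polynomials, with degrees bounded independently of $\varepsilon$, that tend to $0$ uniformly as $\varepsilon \to 0$. For small $\varepsilon$, Theorem \ref{real} therefore gives a toral model on $G'$ for each of the two values of $\varepsilon_{C^*}$, with the same dimensions. In each of them, let $M$ arise by setting all $x_{j_i}$ to $0$. Let $M_i$ arise by setting $x_{j_i}$ to $\pi/2$ and the other new inputs to $0$. The equations of $M_i$ and $M$ agree outside $\Delta_i$. So we have two systems of toral models on $G$.

\emph{The data agree.} For each $i$, either $\iota_{C^*}(A_i)=0$, or $\Delta_i$ meets $C^*$ and $\chi_{C^*}$ vanishes at $x_{j_i}=\pi/2$. In both cases $q^i_{A_i}$ does not depend on $\varepsilon_{C^*}$.

\emph{The queries differ.} The set $H$ exposes each of its consolidated districts. So in $M$ we have $q_H=\prod_{C \in \Bcal}(1+\varepsilon_C\cos(k^C \cdot x))$. Expand the cosines into exponentials. By \eqref{eq-anc} and Lemma \ref{freq}.1:
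\[ p(Y,Z|\doit(W))=\int q_H\,d\mu_L=1+2\Big(\prod_{C \in \Bcal}\frac{\varepsilon_C}{2}\Big)\cos(k \cdot x). \]
By Lemma \ref{freq}.2 its integral over $x_Y$ is $1$, so this function is also $p(Y|Z,\doit(W))$. It is constant for $\varepsilon_{C^*}=0$ and non-constant for $\varepsilon_{C^*}=\varepsilon$.
\end{proof}

\section{THE FOURTH RULE - PROOFS}
\label{supp-fourth}

\begin{proof}[Proof of Theorem \ref{fourth}]
Suppose first that there is no such list, and take a smooth model of dimension $d$. Given the latent variables $u$ other than the noises, a change of variables gives the densities
\[ q_A^u=\Big(\prod_{v \in A}\rho_v(R_v)\Big)\det(\partial R_A/\partial x_A), \qquad q_A=\E_u\,q_A^u. \]
Different $B_i$ have no common latent parent. So the factors of $q^u_{B_I}\prod_{i \notin I}q^u_{B_i}$ are independent and non-negative. The expectation of this product is thus $q_{B_I}\prod_{i \notin I}q_{B_i}$, which is finite almost everywhere. It therefore suffices to prove \eqref{eq-fourth} for fixed $u$. All summands then share the factor $\prod_{v \in B}\rho_v(R_v)$, and only the determinants remain.

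For a permutation $\pi$ of the scalar coordinates of $x_B$, let $I(\pi)$ be the set of those $i$ for which $\pi$ does not preserve the set of coordinates of $B_i$. The product of determinants for $I$ is the sum of the Leibniz terms of $\det(\partial R_B/\partial x_B)$ with $I(\pi) \ins I$. The alternating sum over $I$ thus leaves exactly the terms with $I(\pi)=\{1,\dots,n\}$.

Suppose one of them is non-zero. Whenever $\pi$ maps a coordinate of $v$ to a coordinate of some $w \ne v$, take a copy of $w \to v$, which must be an edge of $G_B$. In the resulting multigraph each node $v$ has equal in- and out-degree, at most $d_v$, and some edge enters each $B_i$ from outside. Decomposing the multigraph into directed cycles gives a list of the excluded kind. So all these terms vanish and \eqref{eq-fourth} holds.

Conversely, suppose there is such a list, and take one from which no cycle can be removed. None of its cycles lies inside a single $B_i$, so each crosses every $B_i$ that it meets. Give each cycle $\ell$ of the list its own coordinate $h^\ell_v$ at each $v \in \ell$, with the equation
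\[ h^\ell_v-\tfrac13\sin h^\ell_{v^-}=e_v^\ell. \]
This uses at most $d_v$ coordinates of $v$. Let all other coordinates equal their noises. The result is a toral model of dimension $d$, and by Lemma \ref{density}:
\[ q_A=\prod_{\ell \ins A}(1-a_\ell), \qquad a_\ell:=3^{-|\ell|}\prod_{v \in \ell}\cos h_v^\ell. \]
In particular $q_{B_i}=1$. The left-hand side of \eqref{eq-fourth} is therefore the sum of $\prod_\ell(-a_\ell)$ over those sublists that meet every $B_i$. By minimality only the whole list does so, and its product is non-zero almost everywhere.
\end{proof}

\end{document}
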